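# Stationary Points of Structured Mean Field Objectives: A Sharp Threshold at $\Delta^{-3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured mean field approximates a graphical model on an acyclic subgraph, which is either $v$-acyclic or $b$-acyclic. We determine how weak the couplings of an Ising model of maximum degree $\Delta$ must be to guarantee that the objective has a single stationary point. For $v$-acyclic subgraphs the threshold is $1/\Delta$, as it is for naive mean field. For $b$-acyclic subgraphs it is $\Delta^{-3/2}+O(\Delta^{-2})$. At a constant multiple of this value, a spanning tree can have a local maximum that recovers a vanishing fraction of the log partition function, although naive mean field recovers almost all of it. These local maxima can be avoided. For couplings up to $(1-o(1))/\Delta$, a damped fixed point iteration started at the uniform distribution converges geometrically to the global optimum on every acyclic subgraph.

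## 1 Introduction

Mean field methods (Peterson and Anderson 1987) replace an intractable distribution by the member of a tractable family that maximizes a lower bound on the log partition function. The maximization is nonconvex, but in weakly coupled models this is usually harmless. Consider an Ising model on $n$ vertices, with maximum degree $\Delta$ and couplings at most $\beta$ in absolute value. If $\Delta\beta<1$, the model satisfies the condition of Dobrushin (1968) and naive mean field has a single fixed point. So does belief propagation (Tatikonda and Jordan 2002, Mooij and Kappen 2007).

Structured mean field (Saul and Jordan 1996, Wiegerinck 2000) tightens the bound by keeping an acyclic subgraph of the model. Bouchard-Côté and Jordan (2009) divided these subgraphs into two classes, $v$-acyclic and $b$-acyclic, and compared the cost of an update in each. They also noted that a larger subgraph can only improve the global optimum, but carries no guarantee for the local optimum that an algorithm finds. In their experiments, more edges did help.

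We ask how weak the couplings must be for every stationary point to be the global optimum, and whether the answer depends on the class. The two classes turn out to have different exponents.

- The threshold is $1/\Delta$ for $v$-acyclic subgraphs and $\Delta^{-3/2}+O(\Delta^{-2})$ for $b$-acyclic subgraphs (Propositions 3, 7 and 8).
- For large $\Delta$ and $\beta=3\Delta^{-3/2}$, a spanning tree can have a local maximum of value $O(n/\Delta)$. In the same model, the only stationary point of naive mean field has value $n\log2$ (Proposition 9).
- For $\Delta\beta\le1-O(\Delta^{-1/4})$, the global optimum is unique on every acyclic subgraph, and a simple iteration finds it (Proposition 6). The constant $1$ cannot be improved.

The positive results allow arbitrary fields, couplings of both signs and trees of any depth.

The global guarantees we know of concern narrower families. Koehler (2019) treats naive mean field for ferromagnets. Bhattacharya et al. (2023) analyze coordinate ascent over independent blocks by comparing an interaction term with KL divergences. Our Proposition 5 is a comparison of that kind for trees. Closest in aim are Sheng et al. (2025), who prove uniqueness and give an algorithm for strongly log-concave continuous targets when the tree is a star, leaving other trees open. Our iteration uses the damping of natural parameters studied by Baqué et al. (2016) for naive mean field. Its rate follows from Proposition 5 by the relative smoothness argument of Lu et al. (2018).

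Section 2 sets up the objective and its fixed point equation. Section 3 proves the uniqueness and convergence results, Section 4 constructs the matching examples, and Section 5 concludes.

## 2 Background

This section fixes the notation and puts the usual stationarity condition in a form with an explicit remainder.

### 2.1 Ising models

Let $G=(V,E)$ be a simple graph on $n$ vertices with degrees at most $\Delta$, where $\Delta\ge3$. A *$(\Delta,\beta)$-model* is a distribution on $\{-1,1\}^V$ proportional to $e^{U}$, where

$$U(x)=\sum_{ab\in E}J_{ab}x_ax_b+\sum_{a\in V}h_ax_a,\qquad |J_{ab}|\le\beta .$$

The fields $h_a$ are arbitrary. We put $\alpha=\Delta\beta>0$, and $J_{ab}=0$ for $ab\notin E$. The symmetric matrix $|J|=(|J_{ab}|)$ has row sums and operator norm at most $\alpha$. Unmarked norms are Euclidean.

### 2.2 Mean field relaxations on acyclic subgraphs

Let $G'=(V,E')$ be an acyclic subgraph of $G$. We call the edges of $E\setminus E'$ *chords*.

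**Definition 1** (Bouchard-Côté and Jordan 2009) *The subgraph $G'$ is $v$-acyclic if every chord joins two different components of $G'$, and $b$-acyclic otherwise.*

Let $\mathcal Q$ be the family of distributions

$$q(x)\propto\exp\Big\{\sum_{uv\in E'}K_{uv}x_ux_v+\sum_{u}g_ux_u\Big\},$$

and let $\overline{\mathcal Q}$ be its closure. Both are parametrized by their vertex and edge moments. The objective is

$$F(q)=\mathbb E_q[U]+H(q).$$

Every local maximum of $F$ on the compact set $\overline{\mathcal Q}$ lies in $\mathcal Q$, and is therefore stationary. To see this, suppose that $q$ has a zero. Let $q_s\in\mathcal Q$ have the moments of the mixture $(1-s)q+s\cdot\mathrm{uniform}$. Its entropy is at least that of the mixture, so it exceeds $H(q)$ by order $s\log(1/s)$. Replacing one conditional distribution at a time shows that $\|q_s-q\|_1=O(s)$. Hence $F(q_s)>F(q)$ for small $s>0$.

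**Definition 2** *The threshold $\beta_v(\Delta)$ is the supremum of those $\beta$ for which $F$ has exactly one stationary point in $\mathcal Q$, for every $(\Delta,\beta)$-model and every $v$-acyclic subgraph. The threshold $\beta_b(\Delta)$ is defined likewise for $b$-acyclic subgraphs.*

Join one vertex of each component of $G'$ to a new root $o$. Give $o$ a constant spin and put $K_{uo}=0$. This produces a rooted tree $T$, in which $\pi(u)$ denotes the parent of $u$.

Since spins are binary, $\mathbb E_q[x_a\mid x_u]$ is affine in $x_u$. Let $r_{a|u}\in[-1,1]$ be its slope, taken to be $0$ if $a$ or $u$ is $o$. Then

$$r_{a|w}=r_{a|u}\,r_{u|w}\ \text{ if $u$ is on the path from $a$ to $w$},\qquad |r_{u|v}|\le|K_{uv}|\ \text{ if $uv\in T$}. \tag{1}$$

The identity is the Markov property. The inequality holds because $\mathbb E_q[x_u\mid x_v]=\tanh(\mathrm{const}+K_{uv}x_v)$.

### 2.3 Fixed point updates

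Fix $q\in\mathcal Q$. For $ab\in E$, let $a=v_0,\dots,v_\ell=b$ be the path in $T$. Put $A_i=\mathbb E_q[x_a\mid x_{v_i}]$ and $B_i=\mathbb E_q[x_b\mid x_{v_i}]$. Summation by parts gives

$$x_ax_b=\sum_{i=1}^{\ell}A_{i-1}B_i-\sum_{i=1}^{\ell-1}A_iB_i+\sum_{1\le i<j\le\ell}(A_{i-1}-A_i)(B_j-B_{j-1}).$$

Let $U_q$ be obtained from $U$ by dropping the last sum for every $ab$. All its interactions lie in $E'$, so $\hat q\propto e^{U_q}$ belongs to $\mathcal Q$. For $uv\in E'$, let $S(u,v)$ be the component of $u$ in $G'-uv$. The couplings of $\hat q$ are

$$\hat K_{uv}=\sum_{a\in S(u,v)}\ \sum_{b\in S(v,u)}J_{ab}\,r_{a|u}\,r_{b|v}. \tag{2}$$

For a second distribution $p\in\mathcal Q$, put $R_q(p)=\mathbb E_p[U-U_q]$. Then

$$F(p)=\mathrm{const}-\mathrm{KL}(p\|\hat q)+R_q(p), \tag{3}$$

with a constant that does not depend on $p$. To compute the remainder, define for neighbors $u,v$ in $T$

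$$\delta_{u|v}=\mathbb E_p[x_u\mid x_v]-\mathbb E_q[x_u\mid x_v].$$

We have $A_{i-1}-A_i=r_{a|v_{i-1}}\big(x_{v_{i-1}}-\mathbb E_q[x_{v_{i-1}}\mid x_{v_i}]\big)$, and similarly for $B_j-B_{j-1}$. Conditioning on $x_{v_i},\dots,x_{v_{j-1}}$ and using the Markov property of $p$ gives

$$R_q(p)=\sum_{ab\in E}J_{ab}\sum_{1\le i<j\le\ell}r_{a|v_{i-1}}\,r_{b|v_j}\ \mathbb E_p\big[\delta_{v_{i-1}|v_i}\,\delta_{v_j|v_{j-1}}\big]. \tag{4}$$

Thus $R_q$ and its gradient vanish at $p=q$. The function $\mathrm{KL}(p\|\hat q)$ is strictly convex in the moments of $p$. By (3), *$q$ is stationary if and only if $q=\hat q$*. This is the fixed point equation of Bouchard-Côté and Jordan (2009), written for spins.

## 3 Uniqueness and convergence

### 3.1 Stationary points of $v$-acyclic subgraphs

The $v$-acyclic case is a standard Dobrushin argument, which we include for comparison. Split $J=J^{\mathrm{in}}+J^{\mathrm{out}}$ into its parts on $E'$ and on the chords. Here $U_q$ replaces each chord term $x_ax_b$ by $m_bx_a+m_ax_b-m_am_b$, where $m=\mathbb E_q[x]$. A stationary point therefore has $K=J^{\mathrm{in}}$ and $g=h+J^{\mathrm{out}}m$.

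Suppose $\alpha<1$, and take two stationary points with means $m$ and $m'$. Interpolate linearly between their vectors $g$. The derivative of $m_a$ in $g_b$ is $\mathrm{Cov}(x_a,x_b)$. By (1), its absolute value is at most the $(a,b)$ entry of $\sum_{i\ge0}|J^{\mathrm{in}}|^i$. Hence, coordinatewise,

$$|m-m'|\le z:=\sum_{i\ge0}|J^{\mathrm{in}}|^i\,|J^{\mathrm{out}}|\,|m-m'|.$$

Then $z=|J^{\mathrm{in}}|z+|J^{\mathrm{out}}||m-m'|\le|J|z$. This forces $z=0$, so the two points coincide.

Suppose instead that $\alpha>1$. Take the complete graph on $\Delta+1$ vertices with $J\equiv\beta$, $h=0$ and $E'=\emptyset$. At $m=0$, the second derivative of $F$ in the direction $(1,\dots,1)$ is $n(\alpha-1)>0$. The global maximizers therefore come in distinct pairs $\pm m$. We have proved:

**Proposition 3** *For every $\Delta\ge3$, $\beta_v(\Delta)=1/\Delta$.*

### 3.2 A bound on the remainder

In the $b$-acyclic case, arbitrarily many chords can contribute to one coupling in (2), so small $J$ need not give small $\hat K$. We first study points at which $K$ is small.

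**Definition 4** *A distribution $q\in\mathcal Q$ is $\tau$-weak if $\sum_vK_{uv}^2\le\tau^2$ for every vertex $u$.*

**Proposition 5** *Let $q$ be $\tau$-weak, with $\tau\le1/5$. Then $|R_q(p)|\le\lambda\,\mathrm{KL}(p\|q)$ for every $p\in\mathcal Q$, where one may take*

*(a) $\lambda=2\alpha(1-\tau)^{-2}(1-\tau-\tau^2)^{-2}$;*

*(b) $\lambda=\alpha(1+C_0\tau)$ if $\tau=\Delta^{-1/4}$, for an absolute constant $C_0$.*

No weakness is required of $p$, and this is what makes the later conclusions global. For $\tau=1/5$ and $\alpha\le4/25$, part (a) gives $\lambda<0.87$.

To prove the proposition, write $L=\mathrm{KL}(p\|q)=\sum_uL_u$, where $L_u$ is the conditional divergence of $x_u$ given $x_{\pi(u)}$. Put

$$d_u=\|\delta_{u|\pi(u)}\|_{L^2(p)},\qquad D_u=\max_{v:\,uv\in T}\|\delta_{u|v}\|_{L^2(p)}.$$

Pinsker's inequality gives $d_u^2\le2L_u$, so $\|d\|^2\le2L$. For nonnegative vectors $f$, define $(Mf)_u=\max_{v:\,uv\in T}|K_{uv}|f_v$. Weakness gives

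$$\|Mf\|^2\le\sum_{u,v}K_{uv}^2f_v^2\le\tau^2\|f\|^2.$$

*Conditioning on a child.* Let $u$ have parent $\pi$ and a child $c$, and put

$$\psi=\mathbb E_p[x_u\mid x_c,x_\pi]-\mathbb E_q[x_u\mid x_c,x_\pi].$$

The conditional divergence of $(x_u,x_c)$ given $x_\pi$ is $L_u+L_c$. The chain rule and Pinsker's inequality therefore give $\|\psi\|_{L^2(p)}^2\le2(L_u+L_c)$.

Let $\gamma(x_c)$ be the slope of $\mathbb E_q[x_u\mid x_c,x_\pi]$ in $x_\pi$. As in (1), $|\gamma|\le|K_{u\pi}|$. Two applications of the tower property yield

$$\begin{aligned}\delta_{u|c}&=\mathbb E_p[\psi\mid x_c]+\gamma\,\big(\mathbb E_p[x_\pi\mid x_c]-\mathbb E_q[x_\pi\mid x_c]\big)\\&=\mathbb E_p[\psi\mid x_c]+\gamma\,\big(\mathbb E_p[\delta_{\pi|u}\mid x_c]+r_{\pi|u}\,\delta_{u|c}\big).\end{aligned}$$

Put $\Lambda_u=(2L_u+2\sum_{c:\pi(c)=u}L_c)^{1/2}$, so that $d_u\le\Lambda_u$ and $\|\Lambda\|^2\le4L$. Taking $L^2(p)$ norms above gives $(1-\tau^2)D\le\Lambda+MD$. Hence

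$$\|D\|\le\frac{2\sqrt L}{1-\tau-\tau^2}. \tag{5}$$

*Part (a).* By (1) and Cauchy–Schwarz, the $(i,j)$ term of the inner sum in (4) has absolute value at most $(M^{i-1}D)_a(M^{\ell-j}D)_b$. Let $W=\sum_{i\ge0}M^iD$. Then

$$|R_q(p)|\le\sum_{ab\in E}|J_{ab}|W_aW_b\le\frac\alpha2\|W\|^2\le\frac{\alpha\|D\|^2}{2(1-\tau)^2},$$

and (5) proves (a).

*Part (b).* All implied constants below are absolute. The terms of (4) with $(i,j)\ne(1,\ell)$ contribute at most

$$\sum_{ab\in E}|J_{ab}|(W_aW_b-D_aD_b)\le\alpha\|W-D\|\,\|W\|=O(\tau)\,\alpha L.$$

It remains to bound $P_{ab}=\mathbb E_p[\delta_{a|v_1}\delta_{b|v_{\ell-1}}]$ for each chord. If neither endpoint is an ancestor of the other, then $|P_{ab}|\le d_ad_b$. So suppose that $a$ is an ancestor of $b$. Write $\pi=\pi(a)$, $c=v_1$ and $w=v_{\ell-1}=\pi(b)$.

Let $\sigma_u$ and $\rho_{uv}$ be the standard deviations and correlations under $p$, taken to be zero when $o$ is involved. Correlations multiply along paths of $T$. Put $\eta_u=\mathbb E_p[x_u]-\mathbb E_q[x_u]$. Then

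$$\delta_{u|v}=\mu_{u|v}+\nu_{u|v}\frac{x_v-\mathbb E_p[x_v]}{\sigma_v},\qquad \mu_{u|v}=\eta_u-r_{u|v}\eta_v,\qquad \nu_{u|v}=\sigma_u\rho_{uv}-r_{u|v}\sigma_v,$$

where the second term of $\delta_{u|v}$ is absent if $v=o$. Consequently $\|\delta_{u|v}\|^2_{L^2(p)}=\mu_{u|v}^2+\nu_{u|v}^2$, and

$$P_{ab}=\mu_{a|c}\,\mu_{b|w}+\nu_{a|c}\,\nu_{b|w}\,\rho_{cw}.$$

For the first term, we have $|\mu_{a|c}|\le|\mu_{a|\pi}|+2(M|\eta|)_a$. Also $|\eta|\le d+M|\eta|$, so $\|\eta\|=O(\sqrt L)$. For the second term, we distinguish two cases.

1. *$\rho_{\pi c}^2\ge1-\tau$.* Then $\pi\neq o$, and both $|\rho_{a\pi}|$ and $|\rho_{ac}|$ are at least $1-\tau$. The slope $\sigma_v\rho_{av}/\sigma_a$ of $\mathbb E_p[x_v\mid x_a]$ lies in $[-1,1]$, so $\sigma_\pi,\sigma_c\le2\sigma_a$. Thus $|\nu_{a|c}|\le(1+2\tau)\sigma_a$ and $|\nu_{a|\pi}|\ge(1-3\tau)\sigma_a$. It follows that $|\nu_{a|c}|\le(1+O(\tau))|\nu_{a|\pi}|$.

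2. *$\rho_{\pi c}^2<1-\tau$.* Then $|\rho_{cw}|\le\tau^{-1/2}\zeta_{ab}$, where $\zeta_{ab}=(\rho_{cw}^2-\rho_{\pi w}^2)^{1/2}$.

In both cases,

$$|P_{ab}|\le(1+O(\tau))\,d_ad_b+2(M|\eta|)_a\,d_b+\tau^{-1/2}\zeta_{ab}\,D_a\,d_b .$$

Multiply by $|J_{ab}|$ and sum. The first terms, together with the chords that have no ancestral endpoint, contribute at most $(1+O(\tau))\alpha L$. The second terms contribute $O(\tau)\alpha L$.

For the third terms, fix $b$. As $u$ ascends from $w$ to $o$, the quantity $\rho_{uw}^2$ decreases from $1$ to $0$. Each $\zeta_{ab}^2$ is the sum of its decrements across the two path edges at $a$. Hence $\sum_a\zeta_{ab}^2\le2$. By Cauchy–Schwarz and the identity $\beta\sqrt\Delta=\alpha\tau^2$, the third terms contribute at most

$$\beta\tau^{-1/2}\cdot\sqrt\Delta\,\|D\|\cdot\sqrt2\,\|d\|=O(\tau^{3/2})\,\alpha L.$$

This completes the proof of (b).

### 3.3 Global optimization on any acyclic subgraph

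Let $q_0$ be uniform, and define

$$q_{t+1}\propto(q_t\,\hat q_t)^{1/2}.$$

Each step performs one ordinary fixed point update and averages the old and new natural parameters.

**Proposition 6** *There is an absolute constant $C$ such that the following holds if $\alpha\le\max\{4/25,\ 1-C\Delta^{-1/4}\}$. For every acyclic subgraph, $F$ has a unique global maximizer $q^\star$. With $\kappa=1-(1-\alpha)/20$, for all $t\ge1$,*

$$\mathrm{KL}(q^\star\|q_t)\le n\kappa^t,\qquad F(q^\star)-F(q_t)\le2n\kappa^t .$$

*If $\alpha\le4/25$, then $q^\star$ is $\frac15$-weak.*

For the proof, take $C=\max\{5,2C_0\}$. If $\alpha\le4/25$, let $\tau=1/5$, so that Proposition 5 gives $\lambda<0.87$. Otherwise let $\tau=\Delta^{-1/4}$. Then $\tau\le1/5$, and Proposition 5 gives $\lambda\le(1+\alpha)/2$. In both cases $(1+\lambda)/2\le\kappa$.

We first show that the iterates stay $\tau$-weak. Let $q$ be $\tau$-weak. By (1) and induction on $i$, the sum of $r_{a|u}^2$ over the vertices $a$ at distance $i$ from $u$ is at most $\tau^{2i}$. Fix $u$ and put $z_b=|r_{b|u}|$. Treating the coordinate $z_u=1$ separately gives

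$$\big\||J|z\big\|\le\beta\sqrt\Delta+\frac{\alpha\tau}{\sqrt{1-\tau^2}}.$$

For each neighbor $c$ of $u$ in $G'$, equation (2) gives $|\hat K_{cu}|\le\sum_{a\in S(c,u)}|r_{a|c}|\,(|J|z)_a$. The sets $S(c,u)$ are disjoint, so Cauchy–Schwarz yields

$$\Big(\sum_c\hat K_{cu}^2\Big)^{1/2}\le\frac{\big\||J|z\big\|}{\sqrt{1-\tau^2}}\le\frac{\beta\sqrt\Delta+\alpha\tau}{1-\tau^2}.$$

In the first case the right side is at most $\alpha/(1-\tau)\le\tau$. In the second it equals $\alpha\tau/(1-\tau)\le\tau$. Thus $\hat q$ is $\tau$-weak. Weakness is a convex condition on $K$, so every $q_t$ is $\tau$-weak.

Now let $\Phi(p)=F(p)-R_{q_t}(p)-\mathrm{KL}(p\|q_t)$. By (3) and the definition of $q_{t+1}$,

$$\Phi(p)=\Phi(q_{t+1})-2\,\mathrm{KL}(p\|q_{t+1}).$$

By Proposition 5, $\Phi(p)\le F(p)\le\Phi(p)+(1+\lambda)\,\mathrm{KL}(p\|q_t)$. Any global maximizer $q^\star$ therefore satisfies

$$0\le F(q^\star)-F(q_{t+1})\le(1+\lambda)\,\mathrm{KL}(q^\star\|q_t)-2\,\mathrm{KL}(q^\star\|q_{t+1}).$$

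Since $\mathrm{KL}(q^\star\|q_0)\le n\log2$, both bounds follow. Every global maximizer is the limit of the same sequence $q_t$, so it is unique and $\tau$-weak. This proves the proposition.

Uniqueness of the global maximizer can fail for every $\alpha>1$, by the example in Section 3.1. That example becomes $b$-acyclic if we add a disjoint triangle with two of its edges in $E'$.

### 3.4 Stationary points of $b$-acyclic subgraphs

Proposition 6 leaves room for stationary points with large couplings. We now exclude them at smaller $\beta$. Put

$$y=\min\Big\{\frac15,\ \frac1{1+\sqrt\Delta}\Big\},$$

and suppose $\alpha\le y(1-y)$. Since $\beta$ is only an upper bound on the couplings, we may assume $\alpha=y(1-y)$.

Let $q$ be any stationary point. For each orientation of $uv\in E'$, define

$$Y_{uv}=\sum_{a\in S(u,v)}\ \sum_{b\in S(v,u)}|J_{ab}|\,|r_{a|u}| .$$

Since $K=\hat K$, equation (2) gives $|K_{uv}|\le Y_{uv}$. We prove that $Y_{uv}\le y$ by induction on $|S(u,v)|$.

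Let $c$ range over the $k\ge0$ neighbors of $u$ in $G'$ other than $v$. By induction, $Y_{cu}\le y$ for each of them. Write $Y=Y_{uv}$ and $s=\sum_c|K_{cu}|$. Separating the terms with $a=u$ and using (1), we get

$$Y\le(\Delta-k)\beta+ys. \tag{6}$$

To bound $s$, expand each $K_{cu}$ by (2) into terms $J_{ab}\,r_{a|c}\,r_{b|u}$ with $a\in S(c,u)$. We sum their absolute values over all $c$, grouped by the position of $b$.

1. *$b=u$.* These terms total at most $\alpha$.

2. *$b\in S(c',u)$ for another neighbor $c'\ne v$.* Here $|r_{b|u}|\le|r_{b|c'}|\,|K_{c'u}|$. These terms total at most $\sum_{c'}|K_{c'u}|\,Y_{c'u}\le ys$.

3. *$b\in S(v,u)$.* Here $|r_{b|u}|\le|K_{uv}|\le Y$. These terms total at most $Y\sum_cY_{cu}\le kyY$.

Thus $(1-y)s\le\alpha+kyY$. The choice of $y$ gives $\Delta y^2\le(1-y)^2$, which is equivalent to $y^2/(1-y)\le\beta/y$. Substituting in (6),

$$Y\le\alpha-k\beta+y^2+\frac{ky^2}{1-y}\,Y\le y+\frac{k\beta}{y}\,(Y-y).$$

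Since $k\beta/y\le1-y<1$, it follows that $Y\le y$. This completes the induction.

Now repeat the bound on $s$, letting $c$ range over all neighbors of $u$ in $G'$. The third group is empty, so $\sum_c|K_{cu}|\le\alpha/(1-y)=y$. In particular $q$ is $\frac15$-weak. By (3) and Proposition 5(a), every $p\in\mathcal Q$ satisfies

$$F(p)-F(q)=-\mathrm{KL}(p\|q)+R_q(p)\le-0.13\,\mathrm{KL}(p\|q).$$

So every stationary point is the unique global maximizer. We have proved:

**Proposition 7** *If*

$$\beta\le\min\Big\{\frac4{25\Delta},\ \frac1{\sqrt\Delta\,(1+\sqrt\Delta)^2}\Big\},$$

*then $F$ has exactly one stationary point, for every $(\Delta,\beta)$-model and every acyclic subgraph.*

## 4 Examples

In both examples $h=0$, every coupling equals $\beta$, and $G'$ is a spanning tree. The tree consists of a long path, the *spine*, together with vertices called *hubs* that carry leaves. All chords run from leaves to distant parts of the spine.

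A rough calculation motivates the constructions. Suppose that the spins of the spine are locked together, and that a hub has a small correlation $\rho$ with them. A leaf with $\Delta$ chords then acquires a correlation of about $\Delta\beta\rho$ with the hub. The $\Delta^2$ chords below the hub return a coupling of about $\Delta^3\beta^2\rho$. The correlation sustains itself when $\Delta^3\beta^2>1$, and the chords in turn keep the spine locked.

### 4.1 A second stationary point

Let $k=\Delta-1$ and $\beta=(1+k^{-1/2})k^{-3/2}$. Take a spine with $2k^3$ interior vertices. Attach $k$ hubs to each of its two ends, and $k$ leaves to each hub. Give every leaf $k$ chords to interior vertices in the far half of the spine, so that each interior vertex receives one chord. The maximum degree is $\Delta$, and every spine edge lies on the tree paths of at least $k^3$ chords.

Consider distributions with $g=0$ and $K\ge0$. For these, $U_q$ has no linear terms, and $r_{a|u}$ is the product of $\tanh K$ along the path from $a$ to $u$. The map $K\mapsto\hat K$ in (2) is therefore continuous, bounded and coordinatewise nondecreasing.

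Define $K^0$ by taking $\tanh K^0=k^{-3/4}$ on leaf edges, $\tanh K^0=k^{-1/4}$ on the edges from hubs to the spine, and $K^0=\sqrt k$ on the spine. For large $k$,

$$\theta:=(1+k^{-1/2})(\tanh\sqrt k)^{2k^3+1}\ge1+\tfrac12k^{-1/2}.$$

The three types of edge lie on the paths of $k$, $k^2$ and at least $k^3$ chords. Keeping only those terms in (2) gives, respectively,

$$\hat K^0\ge\theta k^{-3/4},\qquad \hat K^0\ge\theta k^{-1/4},\qquad \hat K^0\ge\theta\sqrt k .$$

Since $\operatorname{artanh}z\le z(1+z^2/2)$ on $[0,\frac12]$, we have $\hat K^0\ge K^0$ on every edge. The undamped iterates from $K^0$ therefore increase to a fixed point. This is a stationary point whose spine couplings are at least $\sqrt k$.

For large $k$ we also have $\alpha\le4/25$. By Proposition 6 the global maximizer is $\frac15$-weak, so it is a different stationary point. Together with Proposition 7, this gives the threshold:

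**Proposition 8** *For all sufficiently large $\Delta$,*

$$\frac1{\sqrt\Delta\,(1+\sqrt\Delta)^2}\ \le\ \beta_b(\Delta)\ \le\ \frac1{(\Delta-1)^{3/2}}+\frac1{(\Delta-1)^2}.$$

*In particular, $\beta_b(\Delta)=\Delta^{-3/2}+O(\Delta^{-2})$.*

### 4.2 A poor local maximum

The stationary point just constructed need not be a local maximum. Increasing $\beta$ by a constant factor allows one that is.

**Proposition 9** *Let $k=\Delta-2$, and suppose that $k^2\beta\tanh(k\beta)\ge5$. There are arbitrarily large $(\Delta,\beta)$-models, with $h=0$, $J\equiv\beta$ and $|E|\le2n$, in which some spanning tree has a local maximum of value at most $n(2\beta+1/k)$.*

To construct them, fix $N\ge\Delta$ and take a spine with $2N(1+k^2)$ vertices. Its first $N$ and last $N$ vertices are the hubs, and each carries $k$ leaves. Every leaf sends $k$ chords to non-hub vertices in the opposite half of the spine, and each such vertex receives one. Then $n=2N(1+k+k^2)$, $|E|\le2n$, and all degrees are at most $\Delta$.

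If $e$ is the $i$th spine edge from the nearer end, put $w_e=\min\{i,N\}$. The edge $e$ lies on the tree paths of at least $k^2w_e$ chords.

Call a spine edge *broken* if its two spins differ. For $p\in\overline{\mathcal Q}$, let $\varepsilon_e$ be the probability that $e$ is broken, and put $\varepsilon=\sum_e\varepsilon_e$. Let $x_1$ be the first spin of the spine. We will show that $F$ has a local maximum in the compact set

$$\mathcal B=\big\{p\in\overline{\mathcal Q}:\ |\mathbb E_p[x_1]|\le\tfrac12,\ \ \varepsilon\le\tfrac1{50}\big\}.$$

Consider a leaf $a$ with hub $u$, and let $b$ range over the other ends of its chords. Given $x_u$, the leaf is independent of the spine. Its contribution to $F(p)$ is therefore

$$H_p(x_a\mid x_u)+\beta\,\mathbb E_p\Big[x_a\Big(x_u+\sum_bx_b\Big)\Big]\le\mathbb E_p\log2\cosh\Big(\beta(k+1)-2\beta\sum_bp(x_b\ne x_u\mid x_u)\Big), \tag{7}$$

with equality for the best conditional law of $x_a$. Let $p_0\in\mathcal B$ give the whole spine one uniformly random sign, and use these best laws at the leaves. Each leaf contributes $\log2\cosh(\beta(k+1))$ to $F(p_0)$.

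Now let $p\in\mathcal B$. Every spine spin takes each value with probability at least $1/5$. Given any one of these spins, a set of spine edges contains a broken edge with probability at most five times the sum of its $\varepsilon_e$. This has two consequences.

First, $p(x_b\ne x_u\mid x_u)\le1/10$. The argument of $\cosh$ in (7) is then at least $0.8k\beta$. From that point on, the derivative of $\log\cosh$ is at least $0.8\tanh(k\beta)$.

Second, condition on the two spins of a broken edge and apply the Markov property on each side. With probability at least $0.9$, no other spine edge is broken. Hence

$$p(x_b\ne x_u)\ge0.9\sum_{e\text{ between }u\text{ and }b}\varepsilon_e .$$

Compared with $p_0$, the leaves therefore lose in total at least

$$1.44\,k^2\beta\tanh(k\beta)\sum_ew_e\varepsilon_e\ \ge\ 7\sum_ew_e\varepsilon_e .$$

The spine edges contribute no more to $\mathbb E[U]$ under $p$ than under $p_0$. The entropy of the spine is at most $H_p(x_1)+\sum_eH_2(\varepsilon_e)$, where $H_2$ is the binary entropy. Using $H_2(z)-tz\le\log(1+e^{-t})\le e^{-t}$ with $t=7w_e-1$, we obtain

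$$F(p)-F(p_0)\le H_p(x_1)-\log2-\varepsilon+\sum_e\exp(1-7w_e). \tag{8}$$

The last sum is at most $2\mathrm e\big((\mathrm e^7-1)^{-1}+N^3\mathrm e^{-7N}\big)<1/100$.

If either constraint of $\mathcal B$ is tight, then $\varepsilon=1/50$ or $\log2-H_p(x_1)>1/10$. In both cases (8) gives $F(p)<F(p_0)-1/100$. A maximizer of $F$ over $\mathcal B$ therefore satisfies both constraints strictly, and is a local maximum on all of $\overline{\mathcal Q}$. By (8), its value is at most

$$F(p_0)+\tfrac1{100}\le\beta|E|+(2Nk+1)\log2+\tfrac1{100}\le2\beta n+\frac nk .$$

This proves the proposition.

For large $\Delta$, the hypothesis holds at $\beta=3\Delta^{-3/2}$, and the local maximum has value $O(n/\Delta)$. The log partition function of the model lies between $n\log2$ and $n(\log2+2\beta)$. By Proposition 3, every $v$-acyclic subgraph has a unique stationary point, whose value is at least $n\log 2$, the value of the uniform distribution. Adding edges has thus created a local maximum that loses almost the entire bound. Disjoint copies of one such model have exponentially many local maxima.

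## 5 Conclusion

The distinction between $v$- and $b$-acyclic subgraphs governs the shape of the mean field objective as well as the cost of an update. Uniqueness of the stationary point is guaranteed up to coupling $1/\Delta$ in the first class, but only up to $(1+o(1))\Delta^{-3/2}$ in the second. Between these scales, the benefit of a $b$-acyclic subgraph can depend on initialization. Damped updates from the uniform distribution secure that benefit up to $(1-o(1))/\Delta$.

These thresholds are worst-case over graphs and subgraphs, and the $b$-acyclic one is sharp only as $\Delta\to\infty$. For the first appearance of local maxima that are not global, we have determined the exponent but not the constant: Propositions 7 and 9 place it between $(1-o(1))\Delta^{-3/2}$ and $(\sqrt5+o(1))\Delta^{-3/2}$.
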